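# The Last Iterate of Learning-rate-free Momentum SGD Can Converge Arbitrarily Slowly on Convex Semialgebraic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the convergence theorem of Hu, Xiao, Liu and Toh for learning-rate-free momentum SGD admits no rate, even on convex problems without noise. Given any positive vanishing sequence, we construct a convex coercive semialgebraic function on $\mathbb R^{23}$ on which the last iterate converges, but its error exceeds that sequence infinitely often. This holds for every momentum parameter and every method of their framework with a sufficiently small learning-rate scale, from a nonempty open set of initial points, when the oracle returns the gradient of any active piece. It covers DoG, DoWG and LFM with a small initial movement parameter. The proof makes the method simulate a register machine, and also shows that it is undecidable whether the learning rates of LFM vanish. In the plane, a maximum of two strongly convex quadratics already slows the last iterate to the order $1/\log k$, for a small learning-rate scale and all initial points off a line. In contrast, a bounded noiseless run on a convex problem has only $O(\epsilon^{-2}\log(1/\epsilon))$ iterates with error above $\epsilon$.

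## 1 Introduction

We study how fast learning-rate-free methods solve the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{UOP}$$

where the components are locally Lipschitz and may be nonsmooth. Methods such as DoG [7] and DoWG [8] replace a prescribed schedule by a ratio built from the distance travelled and the accumulated squared gradients. Hu, Xiao, Liu and Toh [6] placed them, together with their momentum method LFM, in the framework

$$\begin{aligned}
m_{k+1}&=\beta m_k+(1-\beta)g_k, & G_k&=\varepsilon_0+\sum_{i=1}^{k+\iota}\tau_i\|m_i\|^2,\\
\eta_k&=\mu_k/\sqrt{G_k}, & x_{k+1}&=x_k-\eta_km_{k+1}.
\end{aligned}\tag{LFSGD}$$

Here $\beta\in[0,1)$, $\varepsilon_0>0$, and $g_k$ is a generalized gradient at $x_k$ of a component selected by reshuffling. The framework of [6] has $\iota=0$. We also allow $\iota=1$, which puts the current gradient in the denominator, as in DoG and AdaGrad-Norm [14].

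Assuming bounded iterates, a weak Sard property, and positive nondecreasing bounded $\mu_k,\tau_k$, Theorem 3.3 of [6] shows that all cluster points are stationary and that $f(x_k)$ converges. It gives no rate. For prescribed learning rates, polynomial rates are available. Shamir and Zhang [12] prove the last-iterate rate $O(\log k/\sqrt k)$ for convex Lipschitz problems on bounded domains. Chzhen and Schechtman [3] prove polynomial stationarity rates for semialgebraic functions.

For adaptive learning rates, the closest lower bounds exploit the fact that $G_k$ does not grow while the gradients vanish. Preobrazhenskaia, Sidorov, Preobrazhenskii and Gorbunov [11, Proposition 2.3] start AdaGrad-Norm at the minimizer of $|x|$ and return the subgradient $0$ until the last step of a given horizon. Ou and Wang [10, Theorem 3.1] start at the minimizer of a quadratic and schedule random pulses at late times, which excludes every rate in expectation. Our construction uses the same waiting effect. In those works, however, the waiting times are supplied by an oracle that knows the iteration number. Ou and Wang point out that their result leaves room for rates under restrictions on the oracle.

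| | Objective | Oracle | Initial points | Last iterate |
|---|---|---|---|---|
| [11, Prop. 2.3] | absolute value | depends on the horizon | the minimizer | constant error at the horizon |
| [10, Thm. 3.1] | quadratic | noise scheduled in time | the minimizer | no rate in expectation |
| Theorem 3.2 | convex, semialgebraic | any active gradient | an open set | no rate |
| Theorem 5.1 | strongly convex, planar | any active gradient | all points off a line | $1/\log k$, sharp |

*Table 1. Last-iterate lower bounds for adaptive learning rates. The last two rows assume a small learning-rate scale and allow every $\beta\in[0,1)$.*

**Motivations.** The definable objectives emphasized in [6] have a finite description and satisfy Łojasiewicz-type inequalities, and automatic differentiation does not know the iteration number. One might therefore expect that each semialgebraic problem has a polynomial rate, at least from almost every initial point. We show that this fails under convexity, because the objective itself can compute the waiting times.

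**Contributions.**

- We construct a family of convex semialgebraic functions on $\mathbb R^{23}$, whose members differ in one coefficient, on which (LFSGD) with a small learning-rate scale converges arbitrarily slowly from open sets (Theorem 3.2). The function depends only on the rate to be refuted.
- We transfer this to DoG and LFM with any scaling parameter, and to DoWG, when the initial movement parameter is small (Section 4.1). On one function with rational coefficients, it is undecidable from the initial point whether $\eta_k\to0$ (Theorem 4.3). This is the alternative on which the proof in [6] branches.
- We determine the exact order of convergence on a strongly convex planar example, again for a small learning-rate scale (Theorem 5.1).
- We show by standard arguments what can still be guaranteed for bounded noiseless runs on convex problems: the inaccurate iterates are few, although they can be arbitrarily late (Proposition 3.8).

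Our examples take $f_1=\dots=f_N=f$, so they apply to every $N$ and every sampling order.

**Organization.** Section 2 fixes the notation and the machine model. Section 3 proves the main theorem and the complementary upper bound. Section 4 treats DoG, DoWG and LFM, Section 5 analyzes the planar example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic notations

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $[M]=\{1,\dots,M\}$. Inequalities, absolute values, exponentials and logarithms of vectors are taken coordinatewise, and $\odot$ is the coordinatewise product. We put $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$, which is a seminorm vanishing on $\mathbf 1$. The $i$-th row of a matrix $A$ is $A_i$. We write $a_+=\max\{a,0\}$ and use $0^0=1$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

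### 2.2 Conservative fields of max functions

Each of our examples is a maximum of finitely many convex $C^1$ functions, called its pieces. We let $\mathcal D_f(x)$ be the set of gradients of the pieces that attain the maximum at $x$. This mapping has nonempty values and a closed graph, and its convex hull is $\partial f$. Hence it is a conservative field in the sense of [2]. Our lower bounds hold for every selection $g_k\in\mathcal D_f(x_k)$, for instance the gradient of the first active piece.

### 2.3 Register programs and clock systems

**Definition 2.1.** A *register program* has registers $y\in\mathbb R^d$ and instructions $i\in[P]$. Instruction $i$ tests a register $r(i)$. It takes the branch $b=1$ if $y_{r(i)}>1/2$, and $b=0$ otherwise. It then adds a fixed vector $v_i^b$ to $y$ and passes to the instruction $\operatorname{next}(i,b)$. Some branches $(i,b)$ are *marked*. An infinite execution is *clean* if each of its configurations $(i,y)$ satisfies $y\ge0$ and $|y_{r(i)}-1/2|\ge1/12$.

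We compile a program into a system of clocks in which the smallest clock fires and adds a fixed row of a matrix to all clocks. This is a real-valued version of the Waterfall Model [1], whose ability to simulate counter machines is known. We give a direct proof because we need a margin.

**Lemma 2.2.** *For every register program there is a square matrix $B$ of size $M=d+2P$, indexed by registers and branches, with the following property. For every clean execution there is $\xi_0\in\mathbb R^M$ such that in the recursion*

$$\ell_\nu=\arg\min_l\xi_{\nu,l},\qquad \xi_{\nu+1}=\xi_\nu+B_{\ell_\nu}\qquad(\nu\ge0), \tag{2.1}$$

*the smallest entry of $\xi_\nu$ always lies at least $1/12$ below all other entries. After the register indices are deleted, $\{\ell_\nu\}$ is the sequence of branches taken by the execution.*

*Proof.* Encode $(i,y)$ by a vector $X(i,y)$ as follows. Its entry at register $r$ is $y_r-1/2$ if $r=r(i)$, and $y_r+1/2$ otherwise. Its entries at $(i,1)$ and $(i,0)$ are $0$ and $1$, and all other branch entries are $4$. For a register $r$, let $B_r$ have entry $1$ at $r$, entry $-2$ at every branch $(i',0)$, and zeros elsewhere. Put

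$$B_{(i,b)}=X(\operatorname{next}(i,b),v_i^b)-X(i,0)-(1-b)B_{r(i)},$$

and let $\xi_0$ encode the initial configuration.

Suppose the current vector is $X(i,y)$. If $y_{r(i)}\ge7/12$, then $(i,1)$ fires with margin at least $1/12$. If $y_{r(i)}\le5/12$, then $r(i)$ fires with that margin. This leaves the entry at $(i,0)$ equal to $-1$ and all other entries nonnegative, so $(i,0)$ fires next. In both cases the result is $X(\operatorname{next}(i,b),y+v_i^b)$. ∎

The next program reads the digits of a real parameter. Storing information in the base-4 digits of a real coefficient is an idea of Siegelmann and Sontag [13]. For $\mathcal P\subseteq\{2,3,\dots\}$ let $\alpha=\sum_{j\in\mathcal P}4^{-j}\in[0,1/12]$. The *digit program* has three registers, and its only marked branch is $(4,1)$.

| $i$ | tested register | branch $1$: add, go to | branch $0$: add, go to |
|---|---|---|---|
| 1 | $y_1$ | $(-1,4,3\alpha)$, 1 | $0$, 2 |
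| 2 | $y_2$ | $(1,-1,0)$, 2 | $0$, 3 |
| 3 | $y_3$ | $(0,0,-1)$, 3 | $(0,0,1/3)$, 4 |
| 4 | $y_3$ | $(0,0,-1/3)$, 1 | $(0,0,-1/3)$, 1 |

**Lemma 2.3.** *Started at instruction 1 with $y=(1,0,\alpha)$, the digit program has a clean execution. It consists of rounds $j=0,1,\dots$, each ending with instruction 4, and round $j$ takes the marked branch if and only if $j+2\in\mathcal P$.*

*Proof.* Let $\alpha_j\in[0,1/3]$ be the fractional part of $4^j\alpha$, and suppose round $j$ starts with $y=(4^j,0,\alpha_j)$. Instructions 1 and 2 test nonnegative integers and produce $(4^{j+1},0,\alpha_j+3\cdot4^j\alpha)$. The last entry is $\alpha_{j+1}$ plus a nonnegative integer. Instruction 3 removes this integer, testing only values that are at least $1$ or at most $1/3$.

Instruction 4 then tests $\alpha_{j+1}+1/3$. This is at least $7/12$ if $j+2\in\mathcal P$, and at most $5/12$ otherwise. The next round starts with $(4^{j+1},0,\alpha_{j+1})$. ∎

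For this program $M=11$, all entries of $B$ lie in $[-6,6]$, and only one entry depends on $\alpha$.

## 3 Lower Bound Analysis

Section 3.1 states the main result, Section 3.2 proves it, and Section 3.3 gives the upper bounds that remain valid.

### 3.1 Basic assumptions and main result

**Assumption 3.1.**

1. We have $m_0=0$ and $g_k\in\mathcal D_f(x_k)$ for all $k$.
2. There are positive constants with $\underline\mu\le\mu_k\le\bar\mu$ and $\underline\tau\le\tau_k\le\bar\tau$ for all $k$.

Within these bounds, $\mu_k$ and $\tau_k$ may depend on the run in any way. We set

$$\chi=\frac{\bar\mu}{\sqrt{\min\{\varepsilon_0,\underline\tau\}}},\qquad \kappa=\min\Big\{\frac{\underline\mu}{\sqrt{\varepsilon_0}},\frac{\underline\mu^2}{\bar\tau}\Big\},$$

and call $\chi$ the *learning-rate scale*. We will require $\chi$ to be small, much as the stability result in [6, Section 3.3] requires $\sup_k\mu_k$ to be small.

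**Theorem 3.2.** *There are convex coercive semialgebraic functions $f_\alpha:\mathbb R^{23}\to\mathbb R$, $\alpha\in[0,1/12]$, each with unique minimizer $0$ and minimum value $0$, and numbers $\delta(\beta)>0$, with the following property.*

*For every positive sequence $\zeta_k\to0$ there is $\alpha$ such that, for every $\beta\in[0,1)$ and all constants $\varepsilon_0,\underline\mu,\bar\mu,\underline\tau,\bar\tau$ with $\chi\le\delta(\beta)$, there is a nonempty open set $\mathcal U$ for which every run of (LFSGD) on $f_\alpha$ with $x_0\in\mathcal U$ that satisfies Assumption 3.1 has $x_k\to0$, $\eta_k\to0$, and*

$$\limsup_{k\to\infty}\frac{f_\alpha(x_k)}{\zeta_k}=\limsup_{k\to\infty}\frac{\|x_k\|}{\zeta_k}=\lim_{k\to\infty}\frac{\eta_k}{\zeta_k}=+\infty. \tag{3.1}$$

These runs are bounded, and $f_\alpha$ has a single critical value. When $\mu_k$ and $\tau_k$ are nondecreasing, all hypotheses of [6, Theorem 3.3] therefore hold.

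### 3.2 Proof for Theorem 3.2

We begin with two estimates for the learning rates. Let $\bar\eta_k=\sup_{j\ge k}\eta_j$ and $E_k=\sum_{j\le k}\eta_j\|g_j\|^2$. Note that $\bar\eta_0\le\chi$.

**Lemma 3.3.** *Under Assumption 3.1,*

$$\frac{\kappa}{1+E_k}\le\eta_k\le\bar\eta_k\le\frac{2\chi}{1-\beta}\Big(1+\sum_{j<k}\|g_j\|^2\Big)^{-1/2}.$$

*If $\{g_k\}$ is bounded, then $\sum_k\eta_k=\infty$.*

*Proof.* We have $(1-\beta)\|g_j\|\le\|m_{j+1}\|+\|m_j\|$ and $\|m_{j+1}\|^2\le\beta\|m_j\|^2+(1-\beta)\|g_j\|^2$. Since $m_0=0$, these give

$$\frac{(1-\beta)^2}{4}\sum_{j<k}\|g_j\|^2\le\sum_{i\le k}\|m_i\|^2\le\sum_{j<k}\|g_j\|^2 .$$

The left inequality yields the upper bound. Since $\eta_j\ge\underline\mu/\sqrt{G_k}$ for $j\le k$, the right inequality yields $G_k\le\varepsilon_0+\bar\tau E_k\sqrt{G_k}/\underline\mu$. Hence $\sqrt{G_k}\le\sqrt{\varepsilon_0}+\bar\tau E_k/\underline\mu$, which gives the lower bound. If $\{g_k\}$ is bounded, then $G_k=O(k+1)$, which gives the last claim. ∎

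To handle momentum we use a variable-step form of a standard auxiliary sequence (see [5]):

$$\tilde\eta_k=(1-\beta)\sum_{j\ge0}\beta^j\eta_{k+j},\qquad z_k=x_k-\frac{\beta}{1-\beta}\tilde\eta_km_k .$$

The identity $\tilde\eta_k=(1-\beta)\eta_k+\beta\tilde\eta_{k+1}$ gives

$$z_{k+1}=z_k-\tilde\eta_kg_k,\qquad (1-\beta)\eta_k\le\tilde\eta_k\le\bar\eta_k. \tag{3.2}$$

**The objective.** Fix a register program and its matrix $B$, and identify the indices with $[M]$. Choose an integer $L\ge\max_{ij}|B_{ij}|$, and let $A$ have entries $a_{ij}=(B_{ij}+L)/(2L)\in[0,1]$. For $x=(s,t,u)\in\mathbb R\times\mathbb R^M\times\mathbb R^M$ define

$$Q(x)=4s^2+5\|t\|^2+\|u\|^2,\qquad \Phi(x)=\frac14Q(x)^2+\frac12\sum_{i,j}a_{ij}t_i^2u_j^2,$$

$$\psi_i(x)=\begin{cases}|u_i|^3-s-t_i,& i\text{ a marked branch},\\ (|u_i|^3-s-t_i)_+^{16/15},&\text{otherwise},\end{cases}\qquad f=\max\{\Phi,\psi_1,\dots,\psi_M\}. \tag{3.3}$$

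**Lemma 3.4.** *All pieces in (3.3) are convex, $C^1$ and semialgebraic. Moreover, $f(0)=0$ and $f(x)\ge\|x\|^4/4$.*

*Proof.* Only the convexity of $\Phi$ needs checking. The Hessian of $Q^2/4$ is at least $\frac12Q\nabla^2Q\succeq\|x\|^2I$. The second derivative of the remaining term in a direction $\dot x=(\dot s,\dot t,\dot u)$ is

$$\sum_{i,j}a_{ij}\big(\dot t_i^2u_j^2+4t_i\dot t_iu_j\dot u_j+t_i^2\dot u_j^2\big)\ge-4\|t\|\|u\|\|\dot t\|\|\dot u\|\ge-\|x\|^2\|\dot x\|^2.\qquad ∎$$

We have $\nabla\Phi(x)=\lambda(x)\odot x$, where

$$\lambda_s=4Q,\qquad\lambda_{t_i}=5Q+\sum_ja_{ij}u_j^2,\qquad\lambda_{u_j}=Q+\sum_ia_{ij}t_i^2. \tag{3.4}$$

All entries of $\lambda$ lie in $[Q,6Q]$.

The clocks of (2.1) will be stored in $-\log u$. While $\Phi$ is active, $s$ decays faster than $u_i^3$, so the piece $\psi_i$ with the largest $u_i$ eventually becomes active. One gradient of this piece throws $s$ and $t_i$ outward by equal amounts. As they return, the coupling term adds a multiple of $A_i$ to $-\log u$. The main point is that, up to summable errors, this multiple does not depend on the learning rates, the momentum, or the size of the throw.

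We call time $k$ a *kick of type $i$* if the piece selected at $x_k$ is $\psi_i$. The kick is *marked* if $i$ is marked, and its *strength* is $w=-\partial_s\psi_i(x_k)$. Write $Q_k=Q(x_k)$ and $U_k=\max_ju_{k,j}$. Time $k$ is *calm* if $x_k>0$ and $|m_k|\le7Q_kx_k$. It is an *$(i,\gamma)$-launch* if it is calm and

$$s_k\le1,\qquad\|t_k/s_k-e_i\|_\infty\le\gamma,\qquad U_k\le\gamma^4s_k,\qquad\bar\eta_ks_k^2\le\gamma .$$

In the rest of this subsection Assumption 3.1 is in force, and all unnamed constants depend only on $\beta$ and $M$. In the next two lemmas we renumber time so that the instant under consideration is $0$. The momentum at that instant need not vanish. We put $h=\frac15\log\frac32$.

**Lemma 3.5.** *Suppose time $0$ is an $(i,\gamma)$-launch with $\gamma$ sufficiently small. Then there is a first kick at a time $K\ge0$. This time is positive and calm, and the following hold.*

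1. $\operatorname{osc}(\log u_K-\log u_0+hA_i)\le C\gamma$.
2. *The type $i'$ of the kick satisfies $u_{K,i'}\ge e^{-C\gamma}U_K$.*
3. *$\|t_K\|_\infty\le s_K\le U_K^3$ and $U_K\le U_0^2$.*
4. *$0<x_k\le2x_0$ for $0\le k\le K$, and $\sum_{0\le k<K}\eta_k\|g_k\|^2\le Cs_0^4$.*

*Proof.* Let $K\in[0,\infty]$ be the first kick time. Throughout, $k$ is finite and at most $K$.

*Step 1: the run stays calm.* We show by induction that time $k$ is calm and $x_k\le2x_0$. Since $Q_0\le10s_0^2$, the second property implies $\bar\eta_0Q_k\le40\gamma$. If both hold up to a time $k<K$, then (3.4) gives

$$|m_{k+1}|\le(6+\beta)Q_kx_k,\qquad|x_{k+1}-x_k|\le280\gamma\,x_k. \tag{3.5}$$

For small $\gamma$ we have $6+\beta\le7(1-280\gamma)^3$, so time $k+1$ is calm. At calm times, $|z_j-x_j|\le C\bar\eta_0Q_jx_j$. The gradients used so far are positive, so $z_{k+1}\le z_0$ by (3.2). Hence $x_{k+1}\le(1+C\gamma)x_0\le2x_0$.

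*Step 2: logarithmic coordinates.* Let $\Delta\sigma_k=\tilde\eta_kQ_k\le40\gamma$ and $\sigma_k=\sum_{0\le j<k}\Delta\sigma_j$. For $k<K$, (3.2) gives, in each coordinate,

$$\log z_{k+1}-\log z_k=-\tilde\eta_k\lambda(x_k)\big(1+O(\bar\eta_0Q_k)\big).$$

In particular $x_k\le Ce^{-\sigma_k/2}x_0$ and $Q_k\le Ce^{-\sigma_k}Q_0$. The error terms therefore sum to at most $C\gamma\sum_j\Delta\sigma_je^{-\sigma_j}\le C\gamma$, and

$$\log x_k=\log x_0-\sum_{j<k}\tilde\eta_j\lambda(x_j)+O(\gamma). \tag{3.6}$$

Also $\sum_{k<K}\eta_k\|g_k\|^2\le C\sum_{k<K}\Delta\sigma_kQ_k^2\le CQ_0^2$, which completes item 4.

From (3.4) and (3.6),

$$s_k=s_0e^{-4\sigma_k+O(\gamma)},\qquad \frac{t_{k,l}}{s_k}\le C\frac{t_{0,l}}{s_0}e^{-\sigma_k}. \tag{3.7}$$

Define $I_{k,l}=\sum_{j<k}\tilde\eta_jt_{j,l}^2=\sum_{j<k}\Delta\sigma_j\,t_{j,l}^2/Q_j$. Since $Q_j\ge4s_j^2$, (3.7) gives $I_{k,l}\le C(t_{0,l}/s_0)^2$. Thus $I_{k,i}\le C$, and $I_{k,l}\le C\gamma^2$ for $l\ne i$. By (3.6),

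$$\log u_k=\log u_0-\sigma_k\mathbf 1-I_{k,i}A_i+O(\gamma), \tag{3.8}$$

and consequently

$$U_k\asymp U_0e^{-\sigma_k},\qquad U_k^3/s_k\asymp e^{\sigma_k}U_0^3/s_0. \tag{3.9}$$

*Step 3: the next kick.* Suppose $K=\infty$. The gradients are then bounded, so $\sum_k\tilde\eta_k=\infty$ by Lemma 3.3. As $Q_k\ge cs_0^2e^{-8\sigma_k}$, this forces $\sigma_k\to\infty$. By (3.7) and (3.9), $U_k\to0$ and $s_k+\|t_k\|=o(U_k^3)$. So $\Phi(x_k)=O(U_k^4)$, whereas $\max_l\psi_l(x_k)\ge(1-o(1))U_k^{16/5}$. This contradicts the activity of $\Phi$, and hence $K<\infty$.

At time $K$ we have $\psi_{i'}\ge\Phi>0$, so $s_K<u_{K,i'}^3\le U_K^3$. By (3.9),

$$e^{-\sigma_K}\le CU_0^3/s_0\le C\gamma^4U_0^2\le\gamma^2. \tag{3.10}$$

Therefore $K\ge1$, $\|t_K\|_\infty\le\gamma s_K$ and $U_K\le U_0^2$. This proves item 3.

By (3.5), each coordinate of $x_{K-1}$ is $1+O(\gamma)$ times that of $x_K$. Since $\Phi$ is active at time $K-1$, we get $\psi_l(x_{K-1})\le\Phi(x_{K-1})\le CU_K^4$ for all $l$. Choosing $l$ with $u_{K,l}=U_K$ gives

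$$(1-C\gamma)U_K^3-(1+C\gamma)s_K\le CU_K^{15/4}\le C\gamma U_K^3 .$$

Thus $u_{K,i'}^3>s_K\ge(1-C\gamma)U_K^3$, which proves item 2.

*Step 4: the value of $I_{K,i}$.* Consider the indices with $e^{-\sigma_k}\ge\gamma$. For these, (3.7) and (3.9) give $U_k/s_k\le C\gamma^4e^{3\sigma_k}\le C\gamma$. Hence $\sum_{j<k}\tilde\eta_j\|u_j\|^2\le C\gamma^2\sigma_k\le C\gamma$, and (3.6) gives $t_{k,i}/s_k=e^{-\sigma_k+O(\gamma)}$. It follows that

$$\frac{t_{k,i}^2}{Q_k}=\frac{1+O(\gamma)}{4e^{2\sigma_k}+5}.$$

The other indices contribute $O(\gamma^2)$ to $I_{K,i}$, by (3.7). By (3.10), $\sigma_K>\log(1/\gamma)$. So, up to $O(\gamma)$, the quantity $I_{K,i}$ is a Riemann sum with mesh $O(\gamma)$ of a bounded decreasing function over $[0,\log(1/\gamma)]$. Therefore

$$I_{K,i}=\int_0^\infty\frac{d\sigma}{4e^{2\sigma}+5}+O(\gamma)=h+O(\gamma).$$

Item 1 now follows from (3.8). ∎

The next lemma shows that a kick produces a new launch and leaves the clocks almost unchanged.

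**Lemma 3.6.** *Let $\chi$ be sufficiently small. Suppose time $0$ is a calm kick of type $i$ and strength $w$, with $\|t_0\|_\infty\le s_0\le U_0^3$ and $U_0\le\eta_0^2$. Then there is an $(i,\gamma)$-launch at a time $T\ge1$, where*

$$\gamma=C\big(U_0^{1/16}+w\bar\eta_0^{5/2}\big),$$

*and none of the times $1,\dots,T$ is a kick. Moreover, $x_k>0$ and $\|x_k\|\le Cw\bar\eta_0$ for $0\le k\le T$, and*

$$\|\log u_T-\log u_0\|_\infty\le\gamma,\qquad s_1\ge cw\eta_0,\qquad\sum_{0\le k<T}\eta_k\|g_k\|^2\le Cw\bar\eta_0 .$$

*Proof.* Write $U=U_0\le\chi^2$. We have $g_0=w(-1,-e_i,3u_{0,i}^2e_i)$. A marked kick has $w=1$. An unmarked kick has $w=\frac{16}{15}\psi_i(x_0)^{1/16}$ and $U^4/4\le\Phi(x_0)\le\psi_i(x_0)\le U^{16/5}$, so

$$\tfrac12U^{1/4}\le w\le2U^{1/5}. \tag{3.11}$$

In both cases $\frac12U^{1/4}\le w\le1$. Let $J_k=(1-\beta)w\sum_{0\le j<k}\beta^j\eta_j$ and $J=\lim_kJ_k$. Since $\eta_0\ge U^{1/2}$,

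$$cU^{3/4}\le J_1\le J\le w\bar\eta_0\le\chi .$$

Let $T$ be the least integer $T\ge2$ with $\beta^{T-1}\le J^4$, so that $T\le C\log(1/J)$. The vectors $\hat x_k=x_0+J_k(1,e_i,0)$ are positive and nondecreasing, with $\|\hat x_k\|\le CJ$. Put $\hat Q_k=Q(\hat x_k)$.

We claim that for $1\le k\le T$, time $k$ is not a kick and

$$|x_k-\hat x_k|\le\gamma'\hat x_k,\qquad\gamma'=C_1\big(\bar\eta_0J^{3/2}+U\big). \tag{3.12}$$

Here $C_1$ is fixed first, and $\chi$ is then taken so small that $\gamma'\le1/100$. Assume the claim at the times $1,\dots,k-1$. For $1\le j\le k$ set

$$p_j:=m_j-(1-\beta)\beta^{j-1}g_0=\beta^jm_0+(1-\beta)\sum_{l=1}^{j-1}\beta^{j-1-l}g_l .$$

Calmness at time $0$, formula (3.4) and the monotonicity of $\hat x_k$ give

$$|p_j|\le\big(7\beta^j+6(1.01)^3\big)\hat Q_k\hat x_k. \tag{3.13}$$

The update rule gives

$$x_k-\hat x_k=-3J_k(0,0,u_{0,i}^2e_i)-\sum_{0\le j<k}\eta_jp_{j+1}.$$

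Hence $|x_k-\hat x_k|\le(3JU+CT\bar\eta_0J^2)\hat x_k$, which is (3.12) for a suitable $C_1$. It follows that $s_k\ge J_1/2\ge cU^{3/4}>U_k^3$. So every $\psi_l(x_k)$ is nonpositive, and time $k$ is not a kick. The claim is proved.

At time $T$ we have $J-J_T\le\beta^T\le J^4$. Hence $J_T\ge J/2$, $\hat Q_T\ge J^2$ and $|g_0|\le(2/J)\hat x_T$. For small $\chi$, (3.13) gives

$$|m_T|\le\big(7J^4+6(1.01)^3+2J\big)\hat Q_T\hat x_T\le7(0.99)^3\hat Q_T\hat x_T\le7Q_Tx_T .$$

Thus time $T$ is calm. From (3.12) we also have $s_T\le CJ\le1$ and

$$\|t_T/s_T-e_i\|_\infty\le C(\gamma'+U^3/J),\qquad U_T/s_T\le CU^{1/4},\qquad\bar\eta_Ts_T^2\le C\bar\eta_0J^2 .$$

Since $\bar\eta_0J^{3/2}\le w\bar\eta_0^{5/2}$, these are the launch conditions with the stated $\gamma$. The bounds on $x_k$, $u_T$ and $s_1$ follow from (3.12). Finally, $\sum_{k<T}\eta_k\|g_k\|^2\le3w^2\bar\eta_0+CT\bar\eta_0J^6\le Cw\bar\eta_0$. ∎

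We now chain the two lemmas. Fix a clean execution, with $\xi_\nu$ and $\ell_\nu$ as in Lemma 2.2. Let $\theta=h/(2L)$, so that $hA_i-\theta B_i$ is a multiple of $\mathbf 1$. For $\delta>0$ define

$$\mathcal U=\Big\{x>0:\ s<\delta,\ \ \|t/s-e_{\ell_0}\|_\infty<\delta,\ \ \|u\|_\infty<\min\{\delta^4s,\kappa^2\},\ \ \operatorname{osc}(\log u+\theta\xi_0)<\delta\Big\}. \tag{3.14}$$

This set is open. It contains points with any $s\in(0,\delta)$, since $u$ can be a small multiple of $\exp(-\theta\xi_0)$. Let $R_k$ be the number of marked kicks before time $k$.

**Proposition 3.7.** *There is a rational $\delta>0$, depending only on $\beta,M,L$, such that the following hold whenever $\chi\le\delta$ and $x_0\in\mathcal U$.*

1. *There are infinitely many kicks $1\le k_1<k_2<\cdots$, and kick $k_\nu$ has type $\ell_\nu$. The strengths $w_\nu$ of the unmarked kicks sum to at most $1$.*
2. *$\frac12\kappa(1+R_k)^{-1/2}\le\eta_k\le\bar\eta_k\le C\chi(1+R_k)^{-1/2}$ for all $k$.*
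3. *All iterates are positive, $\|x_k\|\le2\|x_0\|$ for $k\le k_1$, and $\|x_k\|\le Cw_\nu\bar\eta_{k_\nu}$ for $k_\nu\le k\le k_{\nu+1}$. Moreover, $x_k\to0$.*
4. *If time $k-1$ is a marked kick, then $\|x_k\|\ge c\kappa R_k^{-1/2}$ and $f(x_k)\ge c\kappa^4R_k^{-2}$.*

*Proof.* A marked kick has $\|g_k\|\ge1$, so the upper bound in item 2 follows from Lemma 3.3.

Time $0$ is an $(\ell_0,\gamma_0)$-launch with $\gamma_0=\delta$. We apply Lemmas 3.5 and 3.6 alternately. The inductive claim for $\nu\ge1$ is that kick $k_\nu$ exists, has type $\ell_\nu$, satisfies the hypotheses of Lemma 3.6, and has $U_{k_\nu}\le4^{-\nu}U_0$. Let $\gamma_\nu$ be the tolerance of the launch that it produces.

Assume the claim for all indices below $\nu$. We have $U_0\le\delta^5$, unmarked kicks obey (3.11), and the $r$-th marked kick occurs at a time $k$ with $\bar\eta_k\le C\delta r^{-1/2}$. Therefore

$$\sum_{j<\nu}\gamma_j\le\delta+C\sum_{j\ge1}(4^{-j}\delta^5)^{1/16}+C\delta^{5/2}\sum_{r\ge1}r^{-5/4}\le C\delta^{1/4}. \tag{3.15}$$

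For small $\delta$, Lemma 3.5 thus applies to the latest launch. It gives a calm kick $k_\nu$ with $\|t_{k_\nu}\|_\infty\le s_{k_\nu}\le U_{k_\nu}^3$. With $k_0:=0$, it also gives $U_{k_\nu}\le(2U_{k_{\nu-1}})^2\le U_{k_{\nu-1}}/4$.

Adding the estimates for $\log u$ from both lemmas, and using (2.1) and (3.15), we obtain

$$\operatorname{osc}(\log u_{k_\nu}+\theta\xi_\nu)\le C\delta^{1/4}.$$

By Lemma 3.5(2), the type $i'$ of the kick satisfies $\theta(\xi_{\nu,i'}-\xi_{\nu,\ell_\nu})\le C\delta^{1/4}$. We choose $\delta$ so that the right side is below $\theta/12$. The margin in Lemma 2.2 then forces $i'=\ell_\nu$.

It remains to check $U_{k_\nu}\le\eta_{k_\nu}^2$. The times before $k_1$ contribute at most $C\delta$ to $E_{k_\nu}$. By the two lemmas, each completed cycle satisfies

$$\sum_{k_j\le k<k_{j+1}}\eta_k\|g_k\|^2\le Cw_j\bar\eta_{k_j}\le C\delta. \tag{3.16}$$

The kick $k_\nu$ itself contributes at most $3\delta$. Hence $E_{k_\nu}\le\nu$ for small $\delta$, and Lemma 3.3 gives $\eta_{k_\nu}^2\ge\kappa^2(1+\nu)^{-2}\ge4^{-\nu}\kappa^2\ge U_{k_\nu}$. This closes the induction.

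By (3.11), the unmarked strengths sum to at most $C\delta\le1$, which completes item 1. Summing (3.16) over the cycles begun by time $k$ gives

$$E_k\le C\delta+C\delta\sum_{r=1}^{R_k+1}r^{-1/2}\le\sqrt{1+R_k}$$

for small $\delta$. Lemma 3.3 now gives the lower bound in item 2.

The bounds in item 3 are those of the two lemmas. Moreover $w_\nu\bar\eta_{k_\nu}\to0$, because $w_\nu\to0$ along the unmarked kicks and $\bar\eta_{k_\nu}\le C\delta r^{-1/2}$ at the $r$-th marked kick. Item 4 follows from the bound on $s_1$ in Lemma 3.6, item 2, and Lemma 3.4. ∎

**Proof for Theorem 3.2.** Let $f_\alpha$ be the function (3.3) for the digit program, with $M=11$ and $L=6$. Its dimension is $1+2M=23$, and the constant $\delta$ of Proposition 3.7 depends only on $\beta$.

Given $\zeta_k\to0$, choose integers $2\le j_1<j_2<\cdots$ such that $\zeta_k\le r^{-3}$ for all $k\ge j_r-2$. Let $\mathcal P=\{j_1,j_2,\dots\}$, and take $\mathcal U$ from (3.14). By Lemma 2.3 and Proposition 3.7(1), there are infinitely many marked kicks. The $r$-th one belongs to round $j_r-2$, so it occurs no earlier than time $j_r-2$. Hence $R_k\to\infty$, and $\zeta_k\le R_k^{-3}$ whenever $R_k\ge1$. Items 2–4 of Proposition 3.7 now give $x_k\to0$, $\eta_k\to0$ and (3.1). ∎

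### 3.3 Remarks on upper bounds under convexity

The upper limit for $f_\alpha(x_k)$ in (3.1) cannot be replaced by a lower limit. The following proposition adapts the regret analysis of [4] and the suffix-averaging argument of [12] to (LFSGD). Its constants depend on the run.

**Proposition 3.8.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with a minimizer $x^*$, and let $g_k\in\partial f(x_k)$. Suppose Assumption 3.1(2) holds, $\{\mu_k\}$ is nondecreasing and $\{x_k\}$ is bounded. Then $\Delta_k=f(x_k)-f(x^*)$ satisfies*

$$\Delta_K\le\frac{C\log(2+G_K)}{\sqrt{G_K}},\qquad\sum_{k\le K}\Delta_k\le C\sqrt{G_K}. \tag{3.17}$$

*Consequently, for $\epsilon\in(0,1/2)$, at most $C\epsilon^{-2}\log(1/\epsilon)$ indices satisfy $\Delta_k>\epsilon$.*

*Proof.* The sequences $\{g_k\}$ and $\{m_k\}$ are bounded, so $0\le G_{k+1}-G_k\le C$. Also $\tilde\eta_k\asymp G_k^{-1/2}$ and $\|z_k-x_k\|\le CG_k^{-1/2}$. By (3.2) and convexity, for every $y$,

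$$2\tilde\eta_k\big(f(x_k)-f(y)\big)\le\|z_k-y\|^2-\|z_{k+1}-y\|^2+C/G_k. \tag{3.18}$$

Let $W=\lfloor cG_K\rfloor$, with $c$ so small that $W\le K$ and $G_{K-W}\ge G_K/2$ for every $K$. For $K-W\le j\le K$ put

$$H_j=\sum_{k=j}^K\tilde\eta_k\asymp\frac{K-j+1}{\sqrt{G_K}},\qquad F_j=\frac1{H_j}\sum_{k=j}^K\tilde\eta_k\Delta_k .$$

Summing (3.18) from $K-W$ to $K$ with $y=x^*$ gives $F_{K-W}\le C/\sqrt{G_K}$. Summing from $j$ to $K$ with $y=x_j$ gives $F_j-\Delta_j\le C/\sqrt{G_K}$. Hence, for $j<K$,

$$F_{j+1}-F_j=\frac{\tilde\eta_j}{H_{j+1}}(F_j-\Delta_j)\le\frac{C}{(K-j)\sqrt{G_K}} .$$

Since $F_K=\Delta_K$, the first bound follows.

For the second bound, let $b=\beta/(1-\beta)$ and $d_k=x_k-x^*$. Then

$$\Delta_k\le\langle g_k,d_k\rangle=\frac{\|d_k\|^2-\|d_{k+1}\|^2}{2\eta_k}+\Big(b+\frac12\Big)\eta_k\|m_{k+1}\|^2+b\big(\langle m_{k+1},d_{k+1}\rangle-\langle m_k,d_k\rangle\big).$$

The first terms sum to at most $C\sqrt{G_K}$, because $1/\eta_k-1/\eta_{k-1}\le(\sqrt{G_k}-\sqrt{G_{k-1}})/\underline\mu$. So do the second terms, because $\|m_{k+1}\|^2$ is at most a constant times the corresponding increment of $G$, and consecutive values of $G$ are comparable. The last terms telescope to a bounded quantity.

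If $\Delta_K>\epsilon$, the first bound gives $\sqrt{G_K}\le C\epsilon^{-1}\log(1/\epsilon)$. The second then bounds the number of $k\le K$ with $\Delta_k>\epsilon$ as claimed, independently of $K$. ∎

The proof of the first bound uses only that $G_k$ is positive and nondecreasing with bounded increments. Replacing $G_k$ by $G_k+k$ in (LFSGD) therefore restores the rate $O(\log k/\sqrt k)$ for bounded runs. The loss of all rates in Theorem 3.2 comes from the denominator's indifference to elapsed time.

## 4 Applications

### 4.1 Lower bounds for DoG and LFM

Let $\bar r_k=\max\{r_0,\max_{j\le k}\|x_j-x_0\|\}$, where $r_0>0$ is the initial movement parameter of [7]. Without it, the first learning rate would be zero. LFM is (LFSGD) with $\mu_k=\rho\bar r_k$ and $\tau_k=1$, and DoG is the case $\beta=0$, $\iota=1$. Throughout this section, Assumption 3.1(1) holds.

**Theorem 4.1.** *Given a positive sequence $\zeta_k\to0$, let $f_\alpha$ be the function chosen in Theorem 3.2. For all $\rho>0$, $\beta\in[0,1)$ and $\varepsilon_0>0$ there is $\varrho>0$ such that, for every $r_0\in(0,\varrho]$, LFM satisfies $x_k\to0$, $\eta_k\to0$ and (3.1) from a nonempty open set of initial points. This set contains points of norm at least $\varrho/2$. The same holds for DoG.*

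*Proof.* The argument applies to any function (3.3) and any clean execution. Let $n=2M+1$ and $b=\rho/\sqrt{\min\{\varepsilon_0,1\}}$. Consider the truncated method with $\mu_k=\rho\min\{\bar r_k,\Lambda\varrho\}$, where $\Lambda\ge2$ is chosen below and $\varrho=\delta/(\Lambda\max\{b,1\})$. It satisfies Assumption 3.1 with $\underline\mu=\rho r_0$ and $\chi=b\Lambda\varrho\le\delta$. Take $x_0$ in $\mathcal U\cap\{\|x\|<\varrho\}$, an open set that contains points with $s=\varrho/2$. It suffices to prove $\|x_k\|\le\Lambda\varrho/2$ for all $k$, since the truncation then never changes $\mu_k$.

If $k_\nu<k\le k_{\nu+1}$, then $R_k\le1+R_{k_\nu}$. So Proposition 3.7(2)–(3) gives $\|x_k\|\le Cb\Lambda\varrho R_k^{-1/2}$ whenever $R_k\ge1$. This proves the required bound when $R_k>R_*:=\lceil4C^2b^2\rceil$. The number $R_*$ does not depend on $\Lambda$.

Now consider the times with $R_k\le R_*$. We have $g_j\ge-w_\nu\mathbf 1$ if $j=k_\nu$, and $g_j\ge0$ if $j$ is not a kick. Hence $m_{j+1}\ge-W_j\mathbf 1$, where

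$$W_j=(1-\beta)\sum_{\nu\ge1:\,k_\nu\le j}\beta^{j-k_\nu}w_\nu,\qquad\sum_{j<k}W_j\le R_k+1 .$$

Let $Y_j=\max\{\varrho,\max_{l\le j}\|x_l\|_\infty\}$. The iterates are positive, so $\eta_j\le b\bar r_j\le b\sqrt n\,Y_j$ and $Y_{j+1}\le(1+b\sqrt n\,W_j)Y_j$. Thus $\|x_k\|\le\sqrt n\,\varrho\exp(b\sqrt n(R_*+1))$. The choice $\Lambda=2\sqrt n\exp(b\sqrt n(R_*+1))$ finishes the proof. ∎

The theorem includes the default values $\rho=1$ and $\beta=0.9$ recommended in [6].

**Remark 4.2.** The limits in Theorem 4.1 also hold on an open set for DoWG with small $r_0$. Here $\mu_k=\bar r_k^2$, and $\tau_k$ is $\bar r_k^2$ or $\bar r_{k-1}^2$. Put $\varrho=\sqrt{\delta r_0}/3$ and truncate $\bar r_k$ at $3\varrho$. For small $r_0$ we have $r_0\le\varrho$, $\chi=\delta$ and $\bar\eta_0\le\delta r_0/\sqrt{\varepsilon_0}=o(\varrho)$. If $x_0\in\mathcal U$ and $\|x_0\|<\varrho$, then Proposition 3.7(3) gives $\|x_k\|\le2\varrho$, so the truncation has no effect.

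### 4.2 Undecidability with rational data

The parameter $\alpha$ may be noncomputable. Restricting to rational data does not restore an effective bound. We use Minsky's theorem [9]: there is a counter machine, with increments, decrements and zero tests on nonnegative integers, such that the set of $p\in\mathbb N$ for which it halts from $(p,0,\dots,0)$ is undecidable.

**Theorem 4.3.** *There is a convex coercive semialgebraic function $f$ with rational coefficients and minimum value $0$ that has the following property. For all $\rho>0$, $\beta\in[0,1)$, $\varepsilon_0>0$ and all sufficiently small $r_0>0$, there are $\epsilon>0$ and a computable bounded sequence of rational points $x^{(p)}$ such that LFM converges to the minimizer from each $x^{(p)}$, and:*

1. *The set of $p$ for which $\eta_k\to0$ is undecidable.*
2. *No computable function of $p$ bounds all the indices $k$ with $f(x_k)\ge\epsilon$.*

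*Proof.* Write Minsky's machine as a register program with integer vectors. Replace halting by an instruction that repeats forever, and mark only the branches of that instruction. All executions are clean, and the function (3.3) has rational coefficients.

The constants $\delta,\varrho,\kappa$ in the proof of Theorem 4.1 do not depend on $p$, which enters (3.14) only through $\xi_0$. Fix suitable rational $s,t$ and a sufficiently small rational $a>0$. Approximating $u=a\exp(-\theta(\xi_0-\min_l\xi_{0,l}\mathbf 1))$ by a rational vector, to a fixed small relative error, computes a point $x^{(p)}\in\mathcal U\cap\{\|x\|<\varrho\}$.

By Proposition 3.7(2), $\eta_k\to0$ if and only if the machine halts on input $p$. If it halts after $H$ steps, the first marked kick occurs no earlier than time $H$. By Proposition 3.7(4), it is followed by a value $f(x_k)\ge\epsilon:=c\kappa^4$. A computable bound on such indices would therefore decide halting. ∎

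## 5 A Strongly Convex Example in the Plane

A logarithmic slowdown needs neither a machine nor a special initial point. Consider

$$f(s,u)=2s^2+\tfrac12u^2+\max\{0,\,u^2-s\}. \tag{5.1}$$

This is a maximum of two strongly convex quadratics, with minimum value $f(0)=0$.

**Theorem 5.1.** *Suppose Assumption 3.1 holds for (5.1) with $\chi\le(1-\beta)/50$. For every initial point with $u_0\ne0$,*

$$\eta_k\asymp(\log k)^{-1/2}\quad(k\ge2),\qquad0<\limsup_{k\to\infty}f(x_k)\log k<\infty .$$

*Proof.* Constants may now depend on the run. By symmetry, assume $u_0>0$. We have $g_k=(4s_k-b_k,(1+2b_k)u_k)$ with $b_k\in\{0,1\}$. If $b_k=1$, which we call a kick, then $s_k\le u_k^2$. If $b_k=0$, then $s_k\ge u_k^2$.

Write $m_k=(m_k',m_k'')$, $z_k=(z_k',z_k'')$ and $S_k=\sum_{j<k}\tilde\eta_j$. Since $\tilde\eta_k-\eta_k=\frac\beta{1-\beta}(\tilde\eta_{k+1}-\tilde\eta_k)$, the sums of $\eta_j$ and of $\tilde\eta_j$ over any interval differ by at most $1$.

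*The coordinate $u$.* By induction, $u_k>0$ and $0\le m_k''\le4u_k$. Indeed, $m_{k+1}''\le(3+\beta)u_k$, $u_{k+1}\ge(1-4\eta_k)u_k$ and $3+\beta\le4(1-4\chi)$. Hence $z_k''\le u_k\le1.1z_k''$. Together with (3.2), this gives

$$ce^{-5S_k}\le u_k\le Ce^{-S_k},\qquad z_{k+1}''\ge e^{-3\tilde\eta_k/2}z_k''\ \text{ if }b_k=0. \tag{5.2}$$

*The coordinate $s$.* If $s_0\le0$, then until $s_k$ becomes positive every time is a kick, $m_{k+1}'\le-(1-\beta)$, and the gradients are bounded. By Lemma 3.3, there is therefore a first time $k_*$ with $s_{k_*}>0$, and $m_{k_*}'\le0$. For $k\ge k_*$, the same induction as above, using $4+\beta\le5(1-5\chi)$, gives

$$s_k>0,\qquad m_k'\le5s_k,\qquad s_{k+1}\ge(1-5\eta_k)s_k+(1-\beta)\eta_kb_k. \tag{5.3}$$

In particular $s_k\le2z_k'$. Let $\bar k$ be the last kick before $k$, or $-1$ if there is none. Then $m_k'\ge-(1+4|s_0|)\beta^{k-\bar k-1}$, so (3.2) gives

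$$z_{k+1}'\le(1-4\tilde\eta_k)z_k'+\tilde\eta_kb_k+C\tilde\eta_k^2\beta^{k-\bar k-1}. \tag{5.4}$$

Thus the iterates are bounded, by a constant depending only on $\beta$ and $x_0$. Consequently $G_k\le C(k+1)$ and $c\sqrt k\le S_k\le k$, and Lemma 3.3 gives $\eta_k\ge c/(1+S_k)$.

*The spacing of the kicks.* Note that $\beta e^{4\chi}<1$. If there were finitely many kicks, iterating (5.4) would give $s_k\le Ce^{-4S_k}$, whereas (5.2) would give $u_k^2\ge ce^{-3S_k}$. This contradicts $s_k\ge u_k^2$ for large $k$.

So there are infinitely many kicks $k_1<k_2<\cdots$. Put $T_\nu=S_{k_\nu}$, and let $\nu$ be large. Then $s_{k_\nu}\le Ce^{-2T_\nu}\le C\eta_{k_\nu}$, and hence $z_{k_\nu+1}'\le C\bar\eta_{k_\nu}$. For $k_\nu<k\le k_{\nu+1}$, iterating (5.2)–(5.4) gives

$$\begin{aligned}
c\,\eta_{k_\nu}e^{-6(S_k-T_\nu)}&\le s_k\le C\bar\eta_{k_\nu}e^{-4(S_k-T_\nu)},\\
c\,e^{-10T_\nu-3(S_k-T_\nu)}&\le u_k^2\le Ce^{-2S_k}.
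\end{aligned}\tag{5.5}$$

At $k=k_{\nu+1}$ we have $s_k\le u_k^2$, so $4T_{\nu+1}\ge6T_\nu-\log(1+T_\nu)-C$. Thus $T_{\nu+1}\ge\frac54T_\nu$ for large $\nu$, and in particular $k_{\nu+1}-1>k_\nu$. At $k=k_{\nu+1}-1$ we have $u_k^2\le s_k$, so $T_{\nu+1}\le11T_\nu+C$. Therefore $\log k_\nu\asymp\log T_\nu\asymp\nu$.

*The rates.* Late kicks have $\|g_k\|\ge1/2$, so Lemma 3.3 gives $\bar\eta_k\le C(\log k)^{-1/2}$. By (5.5), $f(x_k)\le2s_k^2+\frac32u_k^2\le C/\log k$ for large $k$.

By (5.5) again, the first coordinate of the gradients contributes at most $C\bar\eta_{k_\nu}\le C\nu^{-1/2}$ to $E_k$ during $[k_\nu,k_{\nu+1})$. The second coordinate contributes a bounded total. Hence $E_k\le C\sqrt{\log k}$, and Lemma 3.3 gives $\eta_k\ge c(\log k)^{-1/2}$. Finally, (5.3) gives $f(x_{k_\nu+1})\ge2(1-\beta)^2\eta_{k_\nu}^2\ge c/\log k_\nu$. ∎

The bound on the iterates in this proof depends only on $\beta$ and $x_0$. Truncating $\bar r_k$ as in Section 4.1 therefore shows that Theorem 5.1 holds for DoG and LFM whenever $\rho$ is sufficiently small in terms of $\beta,\varepsilon_0,r_0$ and $x_0$.

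## 6 Conclusion

We have shown that the last-iterate convergence proved in [6] cannot be given any rate, even for convex semialgebraic objectives with exact gradients, and even after discarding a null set of initial points. For bounded noiseless runs on convex problems, one can still bound the error in terms of the current learning rate and bound the number of inaccurate iterates. One cannot bound the time at which the last of them occurs.

Our lower bounds concern nonsmooth objectives, exact arithmetic, and a small learning-rate scale or initial movement parameter. The open sets in Theorem 3.2 are small, whereas Theorem 5.1 covers almost every initial point. We do not know whether arbitrarily slow convergence can occur from almost every initial point, or what the least dimension in Theorem 3.2 is.

## References

1. ais523: The Waterfall Model. Esolang wiki, esolangs.org/wiki/The_Waterfall_Model.
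2. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. 188, 19–51 (2021).
3. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026).
4. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12, 2121–2159 (2011).
5. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. European Control Conference, 310–315 (2015).
6. Hu, X., Xiao, N., Liu, X., Toh, K.-C.: Learning-rate-free momentum SGD with reshuffling converges in nonsmooth nonconvex optimization. arXiv:2406.18287 (2024).
7. Ivgi, M., Hinder, O., Carmon, Y.: DoG is SGD's best friend: a parameter-free dynamic step size schedule. ICML (2023).
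8. Khaled, A., Mishchenko, K., Jin, C.: DoWG unleashed: an efficient universal parameter-free gradient descent method. NeurIPS (2023).
9. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967).
10. Ou, W., Wang, X.: Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729 (2026).
11. Preobrazhenskaia, M., Sidorov, M., Preobrazhenskii, I., Gorbunov, E.: Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728 (2026).
12. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 71–79 (2013).
13. Siegelmann, H.T., Sontag, E.D.: Analog computation via neural networks. Theoret. Comput. Sci. 131, 331–360 (1994).
14. Ward, R., Wu, X., Bottou, L.: AdaGrad stepsizes: sharp convergence over nonconvex landscapes. J. Mach. Learn. Res. 21(219), 1–30 (2020).
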